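# Self-Financing Electricity Pools with Private Convex Costs: Half of the Optimal Welfare in Dominant Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a pooling market without transmission constraints. Any number of strategic producers have private convex costs. A known, price-taking, elastic demand pays one market-clearing price, and the producers must be paid out of this revenue.

When revenue is concave in output, we give a deterministic auction that uses no prior and makes truthful bidding dominant. At every cost profile no producer makes a loss, the pool has no deficit, and welfare is at least half of the optimum. For each such demand curve we also find the best ratio that can be guaranteed regardless of how the total capacity is divided.

Without concave revenue, deterministic mechanisms guarantee no positive constant. For arbitrary demand we give a closed-form lottery over truthful auctions that satisfies a sharp welfare–budget inequality at every cost profile. It yields half of the optimal expected welfare, with no expected deficit, under every known joint distribution of the costs. For arbitrary demand, one half is best possible.

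## I. Introduction

### A. Motivation

An electricity pool buys from a few producers, who know their own costs, and sells to many consumers, who take the price as given. Rasouli and Teneketzis [1] designed a pool that is individually rational, budget balanced and price efficient, and whose non-trivial Nash equilibria maximize welfare. At those equilibria every producer announces the competitive price, which depends on everyone's costs. They left open how privately informed producers could be induced to reach such a point. The underlying question therefore remains: how much welfare can a self-financing pool secure when each producer knows only its own cost?

Three lines of work bear on this question.

The first concerns truthful auctions. Vickrey–Clarke–Groves (VCG) payments [2], like the regulatory scheme of Loeb and Magat [3], give full efficiency, but generally exceed what consumers spend at the clearing price. Deficit-free double auctions [4], [5] approach efficiency when every trader is small relative to the market. An oligopoly need not have this property.

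The second concerns bilateral trade [6]. One producer with a linear cost facing a demand curve is such a problem, with the curve playing the role of the buyer's distribution. Deng et al. [7] obtained a constant fraction of the optimal gains, and Liu et al. [8] proved that the best constant is $1/2$. Bei et al. [9] extended this to matching markets. Bergemann et al. [10] extended it, with Bayesian incentives, to multidimensional types that assign a value to each possible trade. These guarantees hold in expectation under a prior from which the mechanism is built. Without a prior on cost, letting the seller act as a monopolist gives $1/(e-1)$ for log-concave demand [11], but no constant under concave revenue (Example 2).

The third concerns regulation [12] and procurement [13] without priors. There, payments are not limited to market revenue.

### B. Contributions of the paper

We keep the economic model of [1] and replace Nash equilibrium by dominant strategies. Under concave revenue, our auction has the following features for any number of producers and every profile of convex costs.

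**(P1)** Truthful bidding is dominant and never yields a loss.

**(P2)** Consumers pay one price, equal to their marginal utility.

**(P3)** This revenue covers the payments to the producers.

**(P4)** Welfare is at least half of the centralized optimum.

A one-parameter family of such auctions is optimal for each demand curve with concave revenue, in the worst case over divisions of the capacity.

For arbitrary demand, (P1) and (P2) persist, and (P3) and (P4) hold on average. The average may be taken under any known joint prior. If producers are myopic, it may instead be taken over $n$ markets with arbitrary costs and bounded size, with errors $O(\sqrt n)$.

There are two key differences from [7]–[10].

1. Our basic guarantees hold at each cost profile, for explicit auctions that use no prior. Correlation among producers is therefore unrestricted.
2. A producer's type is an entire convex function of its output, and incentives hold in dominant strategies.

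Several ingredients are borrowed. The payments are VCG payments. A Lagrangian certificate independent of one side's prior appears in [8], and our example for the constant $1/2$ follows theirs. Random contraction of quantiles is used in [9]. Bounding a convex cost through its marginal cost at the chosen output appears in [13].

### C. Organization

Sections II–IV give the model, the objective and the centralized benchmark. Section V specifies the mechanism and states its properties. Section VI lists open problems. Appendices A and B contain the proofs, and Appendix C contains examples.

## II. The Model

The market consists of an independent system operator (ISO), $N\ge1$ producers and an aggregate demand. We assume the following.

**(A1)** Producer $i$ has a known capacity $x_i>0$. We write $X=\sum_i x_i$.

**(A2)** Its cost $C_i$ is private. It is continuous, convex and nondecreasing on $[0,x_i]$, with $C_i(0)=0$.

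**(A3)** It maximizes the expectation of $t_i-C_i(e_i)$, where $e_i$ is its output and $t_i$ its payment. Staying out gives zero.

**(A4)** The consumers' utility $u$ is known. It is continuous, concave and nondecreasing on $[0,\infty)$, differentiable on $(0,\infty)$, and not identically zero, with $u(0)=0$. We write $P=u'$.

**(A5)** Demand is not strategic. It consumes $d=\sum_i e_i$ and pays $R(d)=dP(d)$, where $R(0)=0$.

**(A6)** There are no transmission constraints.

Let $\bar d=\sup\{d\le X:P(d)>0\}$. Some results also use the following condition.

**(CR)** The revenue $R$ is concave on $[0,\bar d]$.

Assumptions (A2) and (A4) admit all the costs and utilities of [1]. They also admit linear pieces, which our impossibility results use. Assumption (A5) rules out covering a deficit by a lump-sum charge on consumers. Condition (CR) is the usual assumption of decreasing marginal revenue. Note that $R$ is continuous and $0\le R\le u$.

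## III. Objective and Method of Approach

Welfare and the ISO's surplus are

$$W=u(d)-\sum_iC_i(e_i),\qquad \Pi=R(d)-\sum_it_i .$$

The ISO wants $W$ large and $\Pi\ge0$. A positive surplus can be refunded to consumers as a lump sum, so that all payments sum to zero.

We run a VCG auction in which $u$ is replaced by a tariff $T$. If $T(d)/d$ is nonincreasing, the producers together receive at most $T(d)$. The design problem thus reduces to choosing one function of one variable that performs well against every convex cost.

## IV. The Centralized Problem

For $d\in[0,X]$, let

$$C(d)=\min\Big\{\sum_iC_i(e_i):\ \sum_ie_i=d,\ 0\le e_i\le x_i\Big\}.$$

This aggregate cost is continuous, convex and nondecreasing, with $C(0)=0$. An ISO that knew the costs would obtain

$$W^*=\max_{0\le d\le X}\,[u(d)-C(d)].$$

For real $c$, define

$$G(c)=\max_{0\le d\le\bar d}\,[u(d)-cd],$$

and let $D(c)$ be any maximizer. For $c\ge0$ the maximum over $[0,X]$ is the same, so $G(c)$ is the optimal welfare at constant marginal cost $c$.

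## V. The Mechanism for Elastic Demand

### A. Specification of the Mechanism

A *tariff* is a continuous function $T$ on $[0,X]$ such that $T(0)=0$ and $T(d)/d$ is nonincreasing. Each tariff defines an auction.

**Message space.** Producer $i$ reports a function $\hat C_i$ satisfying (A2).

**Allocation space.** Producer $i$ is assigned $(e_i,t_i)\in[0,x_i]\times\mathbb R$.

**Outcome function.** The dispatch maximizes $T(\sum_je_j)-\sum_j\hat C_j(e_j)$. Ties are broken by smallest total output and then lexicographically. Let $U$ be the maximum, and let $U_{-i}$ be the maximum subject to $e_i=0$. The payment is

$$t_i=\hat C_i(e_i)+U-U_{-i}.$$

We use two families of tariffs.

**The deterministic tariff.** For $0<\rho<1$, let

$$q_\rho(c)=\min\{q\in[0,\bar d]:u(q)-cq\ge\rho G(c)\},\qquad T_\rho(d)=\int_0^\infty\min\{d,q_\rho(c)\}\,dc. \tag{1}$$

Call $\rho$ *affordable* if $T_\rho\le R$ on $[0,q_\rho(0)]$. In that case $T_\rho$ is finite, continuous and concave, and hence is a tariff.

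**The lottery $\mathcal L_\alpha$.** For $0<\alpha<1$, put $\beta=1-\alpha$. Draw $\sigma\in(0,1)$ with density $\sigma^{-\alpha}(1-\sigma)^{-\alpha}/\mathrm B(\beta,\beta)$, where $\mathrm B$ is the beta function, and use

$$T_{\alpha,\sigma}(d)=\frac{\sigma^\alpha u(d/\sigma^\alpha)-\sigma u(d)}{1-\sigma}. \tag{2}$$

Appendix B verifies that this is a tariff. We let $\mathcal L_0$ use the tariff $u$ and $\mathcal L_1$ the tariff $R$.

### B. Interpretation of the Mechanism

In (1), $q_\rho$ is the demand curve that the ISO shows to the producers. At marginal cost $c$, it buys the least quantity that delivers a fraction $\rho$ of the available welfare. Buying more would raise the information rent of every lower-cost type.

In (2), the ISO shrinks the demand curve horizontally by the factor $\sigma^\alpha$ and then extrapolates away from the true curve. The parameter $\alpha$ is the weight it places on the budget, and $\beta$ is the weight on welfare.

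### C. Properties of the Mechanism

All proofs are in Appendix B. For our auctions, $W$ and $\Pi$ are evaluated at truthful reports.

**Lemma V.1** (INCENTIVES). *For every tariff, truthful reporting is dominant and gives nonnegative utility. Moreover $0\le\sum_it_i\le T(d)$.*

**Theorem V.1** (OPTIMALITY FOR EACH DEMAND CURVE). *Let $0<\rho<1$.*

*(i) If $\rho$ is affordable, the auction with tariff $T_\rho$ has $\Pi\ge0$ and $W\ge\rho W^*$ at every cost profile, for every division of $X$ among any number of producers.*

*(ii) Assume (CR), and let one producer own the capacity $X$. Suppose that in some mechanism, possibly randomized, its optimal behavior at every linear cost gives nonnegative expected utility, $E\Pi\ge0$ and $EW\ge\rho W^*$. Then $\rho$ is affordable.*

**Theorem V.2** (HALF WITHOUT A PRIOR). *Under (CR), $\rho=1/2$ is affordable. Hence the auction with tariff $T_{1/2}$ has (P1)–(P4) at every cost profile.*

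Condition (CR) cannot simply be dropped.

**Theorem V.3** (ROLE OF CONCAVE REVENUE). *For every $\rho\in(0,1)$ there is a one-producer market satisfying (A1)–(A6) in which no deterministic mechanism gives nonnegative utility, $\Pi\ge0$ and $W\ge\rho W^*$ at every linear cost.*

The remaining results do not assume (CR). For $0\le\alpha<1$, let

$$\kappa(\alpha)=\frac1{\beta\,\mathrm B(\beta,\beta)}=\frac{\Gamma(1+2\beta)}{2\,\Gamma(1+\beta)^2}.$$

Strict log-convexity of $\Gamma$ gives $\kappa(\alpha)>1/2$. Also $\kappa(\alpha)\to1/2$ as $\alpha\to1$.

**Theorem V.4** (WELFARE–BUDGET INEQUALITY). *For every $\alpha\in[0,1)$ and every cost profile, $\mathcal L_\alpha$ satisfies*

$$E_\sigma[\beta W+\alpha\Pi]\ \ge\ \beta\,\kappa(\alpha)\,W^*. \tag{3}$$

**Theorem V.5** (ARBITRARY CORRELATION). *Let the cost profile have any known Borel distribution, with cost functions carrying the uniform norm.*

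*(i) Some lottery between two tariffs has $E\Pi\ge0$ and $EW\ge\frac12EW^*$.*

*(ii) If $N\ge2$ and costs are independent, its payments can be changed so that $\Pi=0$ at every report profile. Truthful reporting is then a Bayesian equilibrium with nonnegative interim utilities.*

Next consider a sequence of markets with $u(X)\le L$ in each. A market's demand and costs may depend arbitrarily on the past, but not on its own draw of $\sigma$. After $n$ markets, the welfare shortfall and the deficit are

$$Y_n=\Big[\sum_{k\le n}\big(\tfrac12W_k^*-W_k\big)\Big]^+,\qquad Z_n=\Big[-\sum_{k\le n}\Pi_k\Big]^+ .$$

The ISO can compute both from truthful reports.

**Theorem V.6** (REPEATED MARKETS WITHOUT A PRIOR). *In market $n+1$, run $\mathcal L_\alpha$ with $\alpha=Z_n/(Y_n+Z_n)$, where $0/0=0$. Suppose producers report truthfully, which is dominant for a producer that maximizes its current payoff. Then for all $n$,*

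$$E[Y_n^2+Z_n^2]\le\tfrac54L^2n.$$

**Theorem V.7** (SHARPNESS). *Fix $N\ge1$, $\alpha\in(0,1)$ and $\varepsilon>0$. There is a market with independent linear costs in which every Bayesian equilibrium of every mechanism with nonnegative interim utilities satisfies*

$$E[\beta W+\alpha\Pi]\le(1+\varepsilon)\,\beta\,\kappa(\alpha)\,EW^*.$$

*Hence the constants in (3) and in Theorem V.5 cannot be improved.*

Theorem V.7 covers iterative processes whose payoffs depend only on the final dispatch and payments.

## VI. Conclusion and Reflections

With privately known convex costs, a self-financing pool can secure half of the optimal welfare in dominant strategies. Under (CR) it can do so at every cost profile. For arbitrary demand it can do so on average, and no larger constant is possible.

Compared with [1], producers report whole cost functions, and they need not receive equal prices per unit. The consumers' price generally exceeds marginal cost.

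We have not determined the largest $\rho$ that is affordable for every demand curve satisfying (CR). Without (CR), we do not know whether a lottery can guarantee a constant ratio with no expected deficit at each cost profile. Theorem V.6 does not address producers who try to influence future values of $\alpha$.

## Appendix A. Optimality Conditions

**Lemma A.1.** *Let $f$ be continuous on $[0,X]$ with $f(0)=0$, and let $d$ maximize $f-C$.*

*(i) If $d>0$ and $f$ is differentiable at $d$, then $d$ maximizes $f'(d)q-C(q)$.*

*(ii) If $f$ is concave and nonnegative, there is $c\ge0$ such that $d$ maximizes both $f(q)-cq$ and $cq-C(q)$.*

*Proof.* (i) Optimality and convexity give $f(d+\theta(q-d))-f(d)\le\theta(C(q)-C(d))$ for $0<\theta\le1$. Divide by $\theta$ and let $\theta\to0$.

(ii) By separation, an affine function $a$ satisfies $f-\max(f-C)\le a\le C$, with equalities at $d$. Let $c$ be its slope. If $d>0$, then $a(0)\le0\le a(d)$. If $d=0$, then $a(0)=0$ and $a\ge f\ge0$. In both cases $c\ge0$. ∎

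**Lemma A.2.** *The function $q_\rho$ is nonincreasing, and $q_\rho(c)\le\rho D(c)$. For $c\ge0$,*

$$T_\rho(q)-cq\le\int_c^\infty q_\rho. \tag{4}$$

*If $T_\rho$ is finite, the maximizers of the left side form $[q_\rho(c+),q_\rho(c-)]$ when $c>0$, and $[q_\rho(0+),X]$ when $c=0$.*

*Proof.* By concavity, $\rho D(c)$ satisfies the inequality in (1). Let $c'>c$ and $q=q_\rho(c)$. If $q\ge\rho D(c')$, then $q\ge q_\rho(c')$. Otherwise

$$u(q)-c'q\ge\rho\,[G(c)-(c'-c)D(c')]\ge\rho G(c'),$$

with the same conclusion. The remaining claims follow from

$$T_\rho(q)-cq=\int_c^\infty\min\{q,q_\rho\}-\int_0^c(q-q_\rho)^+ .\qquad∎$$

## Appendix B. Proofs of Lemma V.1 and Theorems V.1–V.7

### Proof of Lemma V.1

Producer $i$'s utility is

$$T(d)-C_i(e_i)-\sum_{j\ne i}\hat C_j(e_j)-U_{-i}.$$

Its report does not affect $U_{-i}$. A truthful report makes the ISO maximize this expression, with value $U-U_{-i}\ge0$. Also $t_i\ge\hat C_i(e_i)\ge0$.

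Removing $i$ from the chosen dispatch gives $U_{-i}\ge T(d-e_i)-\sum_{j\ne i}\hat C_j(e_j)$. Hence, for $d>0$,

$$t_i\le T(d)-T(d-e_i)\le e_i\,T(d)/d .$$

Summing over $i$ gives the claim. If $d=0$, every payment is zero. ∎

Under truthful reports, $d$ maximizes $T-C$, and $W=u(d)-C(d)$. We use this below without further comment.

### Proof of Theorem V.1

(i) The tariff is constant beyond $q_\rho(0)$, so the tie-breaking rule gives $d\le q_\rho(0)$. Hence $\Pi\ge R(d)-T_\rho(d)\ge0$.

Take $c$ from Lemma A.1(ii). By continuity, the one-sided limits of $q_\rho$ at $c$ satisfy $u(q)-cq\ge\rho G(c)$. By Lemma A.2, $d$ satisfies it too: use concavity of $u$ if $c>0$, and monotonicity if $c=0$. Put

$$\pi=cd-C(d)=\max_q\,[cq-C(q)]\ge0.$$

Then $W\ge\rho G(c)+\pi$ and $W^*\le G(c)+\pi$, so $W\ge\rho W^*$.

(ii) At marginal cost $c\ge0$, let $e$ be the random output and $H(c)\ge0$ the producer's expected utility. Put $a(c)=Ee$ and $y(c)=E\min\{e,\bar d\}\le a(c)$.

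Truncating $e$ at $\bar d$ changes neither $u(e)$ nor $R(e)$. Jensen's inequality therefore gives

$$u(y(c))-cy(c)\ge\rho G(c),\qquad R(y(c))-cy(c)\ge H(c).$$

The first inequality gives $y\ge q_\rho$. Each type can imitate any other, so $H$ is convex with $H'=-a$ almost everywhere. Consequently

$$\int_c^\infty q_\rho\le H(c)\le R(y(c))-cy(c). \tag{5}$$

Fix $0<q\le q_\rho(0)$. Since $q<\bar d$, the concave function $R$ has a supergradient $\gamma$ at $q$. If $\gamma\ge0$, then (4) and (5) give

$$T_\rho(q)-\gamma q\le R(y(\gamma))-\gamma y(\gamma)\le R(q)-\gamma q .$$

If $\gamma<0$, then $y(0)\ge q$ gives $T_\rho(q)\le R(y(0))\le R(q)$. ∎

### Proof of Theorem V.2

Write $Q=q_{1/2}$ and $T=T_{1/2}$. For a real number $\gamma$, define

$$v(q)=u(q)-\gamma q,\qquad r(q)=R(q)-\gamma q,\qquad M=\max_{[0,\bar d]}r,$$

$$A=\{(q,c):c>\gamma,\ 0<q<Q(c)\}.$$

Note that $r\le v$. For $0<q<Q(0)$, the set $\{c:Q(c)>q\}$ is a left half-line containing $0$. By (1), $T$ is the integral in $q$ of its right endpoint. Hence, for $0\le a\le b\le Q(0)$,

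$$T(b)-T(a)-\gamma(b-a)\le\operatorname{area}\big(A\cap\{a<q<b\}\big). \tag{6}$$

**Step 1: an inequality on $A$.** Whenever $D(c)>0$, we have $P(D(c))\ge c$. Thus $D(c)\le M/(c-\gamma)$ for all $c>\gamma$.

Let $(q,c)\in A$. Since $q<D(c)$, we have $P(q)\ge c>\gamma$. So $r(q)>0$, and

$$z=\frac{c-\gamma}{P(q)-\gamma}\in(0,1].$$

In particular, $A$ is empty if $M=0$. Since $G'=-D$ almost everywhere,

$$G(c)=G(P(q))+\int_c^{P(q)}D\ \le\ v-r+M\ln(1/z).$$

Since $q<Q(c)$, we also have $v-zr=u(q)-cq<G(c)/2$. Together these give

$$v+(1-2z)\,r<M\ln(1/z). \tag{7}$$

As $r\le v$, this excludes $z=1$.

**Step 2: two area bounds.** On $A$, the map $(q,c)\mapsto(v,z)$ is injective. It preserves area by Fubini's theorem, because $dv=(P(q)-\gamma)\,dq$ and, at fixed $q$, $dz=dc/(P(q)-\gamma)$. Also $v>0$ on $A$.

If $z\ge1/2$, then (7) and $r\le v$ give

$$v<\frac{M\ln(1/z)}{2(1-z)}\le M\min\Big\{\ln2,\ \frac1{2\sqrt z}\Big\}. \tag{8}$$

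Here we used that $\ln(1/z)/(1-z)$ is decreasing and at most $z^{-1/2}$. Splitting at $z=1/2$, we obtain

$$\operatorname{area}\big(A\cap\{v\le M\ln2\}\big)\le M\Big(\frac{\ln2}2+1-\frac1{\sqrt2}\Big)\le0.65\,M. \tag{9}$$

If $v>M\ln2$, then $z<1/2$ by (8). For $0\le\theta\le1$, inequality (7) therefore gives

$$\operatorname{area}\big(A\cap\{v>M\ln2,\ r\ge\theta M\}\big)\le M\int_0^{1/2}\Big[\ln\frac1{2z}-\theta(1-2z)\Big]dz=M\Big(\frac12-\frac\theta4\Big). \tag{10}$$

The integrand is nonnegative. Taking $\gamma=\theta=0$ in (6), (9) and (10) shows that $T$ is finite, and hence continuous.

**Step 3: the largest deficit.** Suppose $\Delta=\max_{[0,Q(0)]}(T-R)>0$, attained at $q_0$. Then $0<q_0\le\bar d/2$. Choose $\gamma$ to be a supergradient of $R$ at $q_0$. Then $r(q_0)=M$, so

$$T(q_0)-\gamma q_0=M+\Delta. \tag{11}$$

If $M=0$, this contradicts (6). So assume $M>0$. On $[0,q_0]$, the concave function $r$ is nondecreasing and nonnegative. Hence $v$ is nondecreasing there as well.

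Let $q_1$ be the last point of $[0,q_0]$ at which $r\le0.65M$ or $v\le M\ln2$. Then

$$T(q_1)-\gamma q_1\le0.65M+\Delta .$$

In the first case this follows from the definition of $\Delta$. In the second it follows from (6) and (9).

On $(q_1,q_0)$, both $r>0.65M$ and $v>M\ln2$ hold. Applying (6) and (10) with $\theta=0.65$ gives

$$T(q_0)-\gamma q_0\le0.65M+\Delta+0.3375M<M+\Delta,$$

which contradicts (11). Thus $1/2$ is affordable. Lemma V.1 and Theorem V.1(i) give the rest. ∎

### Proof of Theorem V.3

Let $P=1$ on $[0,1]$ and $P(d)=\rho/(4d)$ on $[2,\infty)$, with linear interpolation in between. Choose $X$ so that $u(X)>2/\rho$.

At marginal cost $1/2$, we have $W^*\ge1/2$ and $W\le d/2$. The welfare guarantee forces $d\ge\rho$, so the producer receives at least $\rho/2$.

A producer with zero cost can imitate this type, so it also receives at least $\rho/2$. Since $R=\rho/4$ on $[2,\infty)$, the absence of a deficit forces $d<2$. Then $W\le2<\rho u(X)=\rho W^*$, a contradiction. ∎

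### Proof of Theorem V.4

For $\alpha=0$, we have $W=W^*$ and $\kappa(0)=1$. Fix $0<\alpha<1$, and write

$$s=\sigma^\alpha,\qquad V(q)=s\,u(q/s),\qquad T=T_{\alpha,\sigma},\qquad w=\beta u+\alpha R .$$

Then $V=(1-\sigma)T+\sigma u$. Concavity gives $V\le u$ and $V'\le u'$, so $T\le V$ and $T'\le V'$.

Let $I[f](q)=f(q)-qf'(q)$, with $I[f](0)=0$. The function $I[u]$ is nonnegative and nondecreasing. Since $\sigma\le s\le1$,

$$(1-\sigma)I[T](q)=sI[u](q/s)-\sigma I[u](q)\ge0 .$$

Thus $T(q)/q$ is nonincreasing, and $T$ is a tariff.

**Step 1: two value functions.** Define

$$U(\sigma)=\max_{[0,X]}(T-C),\qquad J(\sigma)=\max_{[0,X]}(V-C).$$

Both lie in $[0,u(X)]$. Let $d$ be the auction's output, and let $\hat d$ maximize $V-C$. Put

$$\pi=U-I[T](d),\qquad\hat\pi=J-I[V](\hat d).$$

Thus $\pi=dT'(d)-C(d)$ and $\hat\pi=\hat dV'(\hat d)-C(\hat d)$, each being zero at zero output. We claim that

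$$\hat\pi\ge\max\{\pi,0\}. \tag{12}$$

If $\hat d=0$, then $J=\hat\pi=0$ and $\pi\le U\le J=0$.

If $\hat d>0$, Lemma A.1(i) gives $\hat\pi=\max_q[V'(\hat d)q-C(q)]\ge0$. It then suffices to show $T'(d)\le V'(\hat d)$ when $d>0$. For $d\ge\hat d$, this follows from $T'\le V'$ and the concavity of $V$. For $d<\hat d$, Lemma A.1(i) applied to both problems gives

$$T'(d)\le\frac{C(\hat d)-C(d)}{\hat d-d}\le V'(\hat d).$$

This proves (12).

**Step 2: a differential inequality.** At fixed $q$, we have $\partial_\sigma V=(\alpha/\sigma)I[V]$. Differentiate $V=(1-\sigma)T+\sigma u$ and use $w=u-\alpha I[u]$. This gives

$$w-T=\frac{\alpha(1-\sigma)}\sigma I[T]-(1-\sigma)\,\partial_\sigma T. \tag{13}$$

The partial derivatives in $\sigma$ are bounded uniformly in $q\in[0,X]$ on compact subintervals of $(0,1)$. So $U$ and $J$ are locally Lipschitz. Wherever they are differentiable, $U'=\partial_\sigma T(d)$ and $J'=\partial_\sigma V(\hat d)$, because each value function touches the objective at its maximizer from above.

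Let $\ell(\sigma)=\beta W+\alpha(R(d)-T(d))$. This function is bounded, and $\ell\le\beta W+\alpha\Pi$ by Lemma V.1. Since $\ell=w(d)-T(d)+\beta U$, equation (13) gives, almost everywhere,

$$\ell=\frac{\alpha(1-\sigma)}\sigma(U-\pi)-(1-\sigma)U'+\beta U .$$

Define $F=\sigma^{-\alpha}J$ and $\Phi=\sigma^{-\alpha}(1-\sigma)^\beta U$. Then $F'=-\alpha\sigma^{-\alpha-1}\hat\pi$, and by (12),

$$\sigma^{-\alpha}(1-\sigma)^{-\alpha}\ell=-\Phi'-\alpha\sigma^{-\alpha-1}(1-\sigma)^\beta\pi\ \ge\ (F-\Phi)'. \tag{14}$$

**Step 3: the endpoints.** Let $d^*$ attain $W^*$. Testing $J$ at $sd^*$ and using $C(sd^*)\le sC(d^*)$ gives $F\ge W^*$ for every $\sigma$. Also $\Phi\to0$ as $\sigma\to1$.

For the other endpoint, $C\ge0$ gives

$$(1-\sigma)U=\max\,[V-\sigma u-(1-\sigma)C]\ge J-\sigma u(X).$$

Hence $\Phi\ge\sigma^{-\alpha}(1-\sigma)U\ge F-\sigma^\beta u(X)$, so $\limsup_{\sigma\to0}(F-\Phi)\le0$.

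Integrate (14) over $[\varepsilon,1-\varepsilon]$ and let $\varepsilon\to0$. We obtain

$$\int_0^1\ell(\sigma)\,\sigma^{-\alpha}(1-\sigma)^{-\alpha}\,d\sigma\ge W^*.$$

Dividing by $\mathrm B(\beta,\beta)$ proves (3). ∎

For any tariff $T\le u$, we have $W\ge U\ge0$. With Lemma V.1, this gives

$$0\le W\le W^*\le u(X),\qquad|\Pi|\le u(X). \tag{15}$$

### Proof of Theorem V.5

(i) If $EW^*=0$, use the tariff $R$. Otherwise let $\mathcal K$ be the convex hull of the pairs $(EW,E\Pi)$ generated by tariffs $T\le u$. It is bounded by (15).

We first find a point of $\mathcal K$ with positive surplus. If $W^*>0$, then $C'(0+)<P(0+)$, so $R(q)>C(q)$ for small $q>0$. Hence, for some $\theta\in(0,1)$, we have $\max(\theta R-C)>0$ with positive probability. The tariff $\theta R$ has $\Pi\ge(1-\theta)R(d)$, so its expected surplus is positive.

Slater's condition therefore holds, and there is a finite $\lambda\ge0$ with

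$$\sup\{a:(a,b)\in\mathcal K,\ b\ge0\}=\sup_{(a,b)\in\mathcal K}(a+\lambda b).$$

Take $\alpha=\lambda/(1+\lambda)$ and average (3) over the prior. The right side is at least $\kappa(\alpha)EW^*>\frac12EW^*$. So some finite lottery has the required properties. Maximizing welfare over its weights is a linear program with two constraints besides nonnegativity, so two tariffs suffice.

(ii) We use expected transfers as in [14]. Let $h(\hat C_1)$ be the expected surplus when producer 1 reports $\hat C_1$ and the others are truthful. Pay producer 1 an additional $\Pi-h(\hat C_1)$, and producer 2 an additional $h(\hat C_1)$. The surplus becomes zero.

By independence, the interim expectations of these additions are $0$ and $E\Pi\ge0$, whatever the recipient reports. Bayesian incentives and participation are therefore preserved. ∎

### Proof of Theorem V.6

This is Blackwell's approachability argument [15]. In market $n+1$, put $a=\frac12W^*-W$ and $b=-\Pi$. Condition on the past and on the current demand and costs. Then $E[\beta a+\alpha b]\le0$, by Theorem V.4 if $\alpha<1$ and by Lemma V.1 if $\alpha=1$. Our choice of $\alpha$ turns this into $E[Y_na+Z_nb]\le0$.

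Moreover $Y_{n+1}\le|Y_n+a|$ and $Z_{n+1}\le|Z_n+b|$. By (15), $|a|\le L/2$ and $|b|\le L$. Squaring and taking expectations gives

$$E[Y_{n+1}^2+Z_{n+1}^2]\le E[Y_n^2+Z_n^2]+\tfrac54L^2.\qquad∎$$

### Proof of Theorem V.7

Let $P(d)=\min\{1,d^{-1/\alpha}\}$. Direct integration gives $\beta u(d)+\alpha R(d)=\min\{d,1\}$.

Producer 1 has capacity $K>1$ and marginal cost $c(y)=1-\min\{1,y^{-1/\alpha}\}$, where $y$ is uniform on $[0,K]$. Every other producer has known marginal cost $1$.

Fix an equilibrium. Let $a(y)$ and $H(y)\ge0$ be producer 1's expected output and utility. As in the proof of Theorem V.1(ii), imitation gives $H(y)=H(K)+\int_y^Ka\,c'$. Hence $EH\ge E[yc'(y)a(y)]$.

Now $\beta W+\alpha\Pi$ equals $\min\{d,1\}$, minus total cost, minus $\alpha$ times the producers' total utility. Also $c(y)+\alpha yc'(y)$ equals $0$ for $y<1$ and $1$ for $y>1$. Therefore

$$E[\beta W+\alpha\Pi]\le E\Big[\min\{d,1\}-\mathbf 1_{\{y>1\}}e_1-\sum_{j\ge2}e_j\Big]\le\frac1K .$$

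Dispatching producer 1 alone gives

$$K\,EW^*\ge\int_0^K\!\!\int_0^K(P(q)-c(y))^+\,dq\,dy=\int_0^1\min\{K,p^{-\alpha}\}\min\{K,(1-p)^{-\alpha}\}\,dp .$$

The last integral tends to $\mathrm B(\beta,\beta)$ as $K\to\infty$. This proves the inequality for large $K$.

If $E\Pi\ge0$, it follows that $EW\le(1+\varepsilon)\kappa(\alpha)EW^*$. Letting $\alpha\to1$ and $\varepsilon\to0$ shows that $1/2$ is best possible. ∎

## Appendix C. Examples

**Example 1 (linear demand).** Let $P(d)=(1-d)^+$ and $X\ge1$. For $0\le c\le1$, we have $G(c)=(1-c)^2/2$ and $q_\rho(c)=\theta(1-c)$, where $\theta=1-\sqrt{1-\rho}$. Thus $T_\rho(d)=d-d^2/(2\theta)$ on $[0,\theta]$. Since $R(d)=d-d^2$, the ratio $\rho$ is affordable exactly when $\rho\le3/4$. By Theorem V.1, the best guarantee valid for all divisions of the capacity is $3/4$.

**Example 2 (paying out the revenue is not enough).** Let $P(d)=\min\{1,1/d\}$. Then $R(d)=\min\{d,1\}$ is concave. One producer with marginal cost $c\in[1/X,1)$ has $W^*=\ln(1/c)$. Under the tariff $R$ it produces one unit, and the welfare ratio $(1-c)/\ln(1/c)$ can be arbitrarily small. Under $T_{1/2}$ it delivers at least $\frac12\ln(1/c)$, and Theorem V.2 shows that it is never paid more than the revenue.
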